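# Online Algorithms and the Price of Options on Many Assets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of hedging options on many assets against an adversary who is limited only by the quadratic variation of each asset and by a bound $M$ on single-period returns. Suppose that the holder chooses in hindsight one of two positions in each asset, under arbitrary combinatorial constraints, with path-dependent payoffs allowed. As $M\to0$, the price is *exactly* that of the cheapest dominating static portfolio of single-asset options. This gives explicit price formulas. It also gives the exact minimax regret of every online combinatorial optimization problem with coordinatewise variation budgets. With three positions per asset exactness can fail. Nevertheless, for every convex Lipschitz payoff and volatilities at most one, the static formula is correct up to a factor of 20 in volatility, for any number of assets.

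## 1 Introduction

Many options refer to several assets at once. A basket call is exercised on all of its assets or on none. An exchange option delivers one asset in place of another. A rainbow option delivers the best few assets from a list, sometimes valued at their peaks. Their prices depend on how the assets move together, which is hard to estimate.

DeMarzo, Kremer and Mansour [11] proposed to price options with no stochastic model. An adversary picks the returns $r_{i,t}$ of asset $i$, subject to
$$\sum_t r_{i,t}^2\le Q_i=\sigma_i^2,\qquad |r_{i,t}|\le M.$$
The initial capital of any online algorithm that covers the payoff on all such paths bounds the option's price. Their algorithm `generic` tracks the best of $N$ assets, and they used it to bound the price of a call. We ask for the best possible bound, for general options on $N$ assets.

An example shows the difficulty. Take 100 stocks, each worth \$1 and with $\sigma_i=0.15$, and an option that delivers the ten that end highest. For any strike $k$, the seller is covered by $10k$ in cash and one call on each stock. For small $M$ a call can be hedged at about its Black–Scholes price [5]. The best strike is $k\approx1.20$, and the total cost is \$12.89. This hedge ignores all interaction between the stocks. For it to be optimal, the adversary must make every call as expensive as possible and also make *exactly* ten of them end in the money. It must do so in small steps that the trader cannot predict, without exceeding any budget.

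Our main result (Theorem 8) is that the adversary can always do this, up to an error that vanishes with $M$. The rule "ten out of 100" may be replaced by any family $\mathcal A\subseteq\{0,1\}^N$, with any exercise costs $c(a)$. The final prices $S_{i,T}$ may be replaced by path-dependent payoffs. The $N$-asset game then reduces to $N$ single-asset games. For the payoff $\max_{a\in\mathcal A}\{a\cdot S_T-c(a)\}$ the limiting price is
$$\max_{\mu}\Big\{\sum_i\Phi\big(\Phi^{-1}(\mathbb E_\mu a_i)+\sigma_i\big)-\mathbb E_\mu c\Big\},$$
where $\mu$ ranges over distributions on $\mathcal A$ and $\Phi$ is the standard normal distribution function.

The proof uses a special feature of the model of [11]. A variation budget does not say *when* an asset must move, so the adversary can run each asset on its own clock. We show that the clocks can be coordinated to give the $N$ exercise events any prescribed joint law.

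For online learning, the result says that the minimax regret against any $\mathcal A\subseteq\{0,1\}^N$ tends to
$$\max_{p\in\operatorname{conv}\mathcal A}\sum_i\sigma_i I(p_i),\qquad I=\Phi'\circ\Phi^{-1}.$$
Our algorithm `probit` attains this value up to $M$ times an entropy term (Corollary 14).

We then consider all convex payoffs. With three positions per asset, dynamic hedging can strictly beat static hedging, even for two assets (Claim 17). Our second result (Theorem 15) limits this advantage. When all $\sigma_i\le1$, it is never worth more than a factor of 20 in volatility, whatever the payoff and the number of assets.

Earlier sharp results on adversarial option pricing concern one asset. They include the optimal strategy for a call in [12], and convergence to Black–Scholes in related games [1, 2]. Gofer and Mansour [14, 15] obtained upper bounds for exotic options from regret minimization. In online learning, bounds in terms of quadratic variation appear in [8] for experts and in [17] for combinatorial games, without exact constants. Orders of growth for fixed-horizon combinatorial games are studied in [3, 18]. In the fixed-horizon experts game, which differs from ours, explicit solutions have reached five experts [7]. The static hedges and their values are classical [19, 20, 23]. What we add is their optimality against a dynamic adversary. Appendix A discusses this and the finance literature.

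## 2 Model

There are $N$ risky assets and a bond with zero interest. Asset $i$ has $S_{i,0}=1$ and $S_{i,t}=S_{i,t-1}(1+r_{i,t})$. Write
$$X_{i,t}=\sum_{s\le t}r_{i,s},\qquad V_{i,t}=\sum_{s\le t}r_{i,s}^2.$$
Fix budgets $Q_i=\sigma_i^2\ge0$ and let $0<M\le1/2$. A *$(Q,M)$ price path* of length $T$ has $V_{i,T}\le Q_i$ and $|r_{i,t}|\le M$ for all $i,t$. We drop $i$ when discussing one asset, and write $\|X\|=\max_t|X_t|$.

An *online trading algorithm* starts with capital $G_0$. It chooses dollar positions $x_t\in\mathbb R^N$ from past returns, and its capital becomes $G_t=G_{t-1}+x_t\cdot r_t$. For a payoff $F$ let
$$C_M(F)=\sup_T\ \inf\{G_0:\text{some algorithm has }G_T\ge F\text{ on all }(Q,M)\text{ paths of length }T\}.$$
This is the best no-arbitrage upper bound that holds for every number of trading periods. It is nondecreasing in $M$. We call $C_0(F)=\lim_{M\to0}C_M(F)$ the *robust price*. Payoffs on one asset are priced in the market with that asset alone.

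**Martingale markets:** A *martingale market* is a random $(Q,M)$ path, on a finite probability space, whose returns are martingale differences in a common filtration. Every algorithm has $\mathbb EG_T=G_0$ there, so
$$C_M(F)\ge\mathbb EF.\tag{1}$$
Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, the process $e^{\lambda X_t-\lambda^2V_t}$ is a supermartingale when $|\lambda|M\le1/2$. Hence
$$\Pr(\|X\|\ge x)\le2e^{\lambda^2Q-\lambda x}\qquad\text{for }0<\lambda\le1/(2M).\tag{2}$$

**Regret:** Let $\mathcal A\subset\mathbb R^N$ be finite. A learner who plays $x_t\in\operatorname{conv}\mathcal A$ has regret $\max_{a\in\mathcal A}a\cdot X_T-\sum_tx_t\cdot r_t$. Let $\mathrm{Reg}_M(\mathcal A)$ be the supremum over $T$ of the minimax regret on $(Q,M)$ paths. A learner is a trading algorithm, so $\mathrm{Reg}_M(\mathcal A)\ge C_M(\max_a a\cdot X_T)$.

## 3 An online trading strategy: `probit`

The algorithm has an additive form, which minimizes regret, and a multiplicative form, which hedges a call. Both are analyzed in Appendix B.

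**Notation:** For finite $\mathcal A\subset\mathbb R^N$, let $b_{i0}<b_{i1}<\cdots$ be the values of the coordinate $a_i$ on $\mathcal A$. For $j\ge1$ and a distribution $\mu$ on $\mathcal A$, put $d_{ij}=b_{ij}-b_{i,j-1}$ and $p_{ij}(\mu)=\mu(a_i\ge b_{ij})$. Thus $\mathbb E_\mu a_i=b_{i0}+\sum_jd_{ij}p_{ij}(\mu)$.

The function $I=\Phi'\circ\Phi^{-1}$ is symmetric about $1/2$, vanishes at $0$ and $1$, and satisfies $I''=-1/I$. Let $H(p)=-p\ln p-(1-p)\ln(1-p)$. For a parameter $m>0$ define
$$J(p,q)=\sqrt q\,I(p)+mH(p),\qquad \gamma_\sigma(p)=\Phi(\Phi^{-1}(p)+\sigma).$$

**Additive form:** Take $m=M$. After period $t$, find a maximizer $\mu$ in
$$\Psi_t=\max_\mu\Big\{\mathbb E_\mu a\cdot X_t+\sum_{i,j}d_{ij}J\big(p_{ij}(\mu),Q_i-V_{i,t}\big)\Big\},$$
and play $x_{t+1}=\mathbb E_\mu a$.

**Theorem 1** *On every $(Q,M)$ path the regret of* `probit` *is at most*
$$\max_\mu\sum_{i,j}d_{ij}\big[\sigma_iI(p_{ij}(\mu))+MH(p_{ij}(\mu))\big].$$

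**Multiplicative form:** Take $m=-\ln(1-M)$. Let $g(p,q)$ be the value at time 1 of the solution of $\dot u=J(u,q)$, $u(0)=p$. The log-returns $\rho_t=\ln(1+r_t)$ satisfy $|\rho_t|\le(m/M)|r_t|$, so
$$q_t=(m/M)^2Q-\sum_{s\le t}\rho_s^2\ge0.$$
To hedge a call with strike $k$, find after period $t$ a maximizer $p$ of $S_tg(p,q_t)-kp$, and hold $g(p,q_t)$ shares.

**Theorem 2** *Let $g_{Q,M}=g(\cdot,q_0)$. Starting with $\max_p\{g_{Q,M}(p)-kp\}$,* `probit` *ends with at least $(S_T-k)^+$ on every $(Q,M)$ path. The function $g_{Q,M}$ is concave and continuous. As $M\to0$ it converges to $\gamma_{\sqrt Q}$, uniformly for $p\in[0,1]$ and bounded $Q$.*

## 4 A robust upper bound

We hedge a convex payoff by a static portfolio of calls, and run `probit` on each call. The limiting cost is the following quantity.

**Definition 3** *The* static price *$B(F,\sigma)$ of a payoff $F(S_T)$ is the supremum of $\mathbb EF(L_1,\dots,L_N)$, where $L_i=e^{\sigma_iZ_i-\sigma_i^2/2}$, over all joint laws of standard normal variables $Z_1,\dots,Z_N$.*

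Call $F$ *polyhedral* if $F(s)=\max_{a\in\mathcal A}\{a\cdot s-c(a)\}$ with $\mathcal A$ finite. The next two claims are standard in optimization with given marginals [9, 20, 23].

**Claim 4** *For polyhedral $F$,*
$$B(F,\sigma)=\max_\mu\Big\{\sum_ib_{i0}+\sum_{i,j}d_{ij}\gamma_{\sigma_i}(p_{ij}(\mu))-\mathbb E_\mu c\Big\}.\tag{3}$$

**Proof:** Among events $E$ of probability $p$, an upper tail of $Z_i$ maximizes $\mathbb E[L_i\mathbf 1_E]$, with value $\gamma_{\sigma_i}(p)$. Taking $\mu$ to be the law of a maximizing $a$ gives "$\le$". Conversely, draw $a$ from $\mu$, and then draw each $Z_i$ comonotonically with $a_i$. All the events $\{a_i\ge b_{ij}\}$ become upper tails. □

**Claim 5** *Let $e_1,\dots,e_n:\mathcal A\to\{0,1\}$, and let $R_1,\dots,R_n$ be concave and continuous on $[0,1]$. Then*
$$\inf_{k\in\mathbb R^n}\Big\{\max_a\big[k\cdot e(a)-c(a)\big]+\sum_l\max_p\big[R_l(p)-k_lp\big]\Big\}=\max_\mu\Big\{\sum_lR_l(\mathbb E_\mu e_l)-\mathbb E_\mu c\Big\}.$$

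**Proof:** The left side is $\inf_k\max_{\mu,p}\{k\cdot(\mathbb E_\mu e-p)+\sum_lR_l(p_l)-\mathbb E_\mu c\}$. The objective is affine in $k$, and concave and continuous in $(\mu,p)$ on a compact convex set. The minimax theorem exchanges the two operations, and the infimum then forces $p=\mathbb E_\mu e$. □

**Theorem 6** *For polyhedral $F$, $C_M(F)$ is at most the right side of (3) with $g_{Q_i,M}$ in place of $\gamma_{\sigma_i}$. In particular, $C_0(F)\le B(F,\sigma)$.*

**Proof:** For any numbers $k_{ij}$,
$$F(s)\le\sum_ib_{i0}s_i+\sum_{i,j}(d_{ij}s_i-k_{ij})^++\max_a\Big[\sum_{i,j}k_{ij}\mathbf 1\{a_i\ge b_{ij}\}-c(a)\Big].$$
Buy and hold the first term, hedge the calls by Theorem 2, and keep the last term in cash. Now apply Claim 5 with $R_{ij}=d_{ij}g_{Q_i,M}$. □

## 5 A matching lower bound

We show that static hedges cannot be improved when there are two positions per asset. The positions may depend on the path and need not be convex.

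**Definition 7** *A* leg *is a function $Y$ of the finite return sequence of one asset, with two properties. Inserting zero returns does not change $Y$. There is a constant $K$ such that, for every $M$ and any two $(Q,M)$ paths $r,r'$ of equal length,*
$$|Y(r)-Y(r')|\le Ke^{K(\|X\|+\|X'\|)}\big(\|X-X'\|+\|V-V'\|+M\big).$$
*Given legs $Y_i^0,Y_i^1$ on each asset $i$, a nonempty $\mathcal A\subseteq\{0,1\}^N$ and costs $c:\mathcal A\to\mathbb R$, the* selection option *pays*
$$F=\max_{a\in\mathcal A}\Big\{\sum_iY_i^{a_i}-c(a)\Big\}.$$

We have $|\ln S_t-X_t+V_t/2|\le MQ$. So $S_T$, $\max_tS_t$, $\min_tS_t$, $X_T$, $V_T$ and Lipschitz functions of them are legs. So is $S_Te^{-\lambda V_T}$, the benchmark in the guarantee of `generic`.

For $k\in\mathbb R^N$ put $h(k)=\max_a\{a\cdot k-c(a)\}$, and let $O_i(k_i)=\max\{Y_i^0,Y_i^1-k_i\}$, an option on asset $i$ alone. Then
$$F\le h(k)+\sum_iO_i(k_i).\tag{4}$$
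For $M\ge0$, the cheapest hedge of this form costs
$$D_M=\inf_k\Big\{h(k)+\sum_iC_M(O_i(k_i))\Big\}.$$

**Theorem 8** *Every selection option has $C_0(F)=D_0$. More precisely, there are $M_0,K_0>0$, depending only on the largest budget and the largest constant in Definition 7, such that*
$$D_{M/2}-K_0N\sqrt M\ \le\ C_M(F)\ \le\ D_M\qquad\text{for }0<M\le M_0.$$

### 5.1 Combining single-asset adversaries

A *$(Q,M)$ scenario* for one asset is a finite binary tree. The two edges below an internal node carry positive probabilities and returns with mean zero. Every path from the root to a leaf is a $(Q,M)$ path. The first lemma, proved in Appendix C, says that scenarios determine single-asset prices.

**Lemma 9** *For a leg $Y$, $C_M(Y)$ is the supremum of $\mathbb EY$ over $(Q,M)$ scenarios.*

A scenario is *marked* if each leaf carries a bit $A$, which we think of as the exercise decision. We now run $N$ marked scenarios together and prescribe the joint law of their marks. The pairwise transfers of mass in the proof are borrowed from dependent rounding [25].

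**Lemma 10** *Let $\mu$ be a distribution on $\{0,1\}^N$. For each $i$, take a marked $(Q_i,M/2)$ scenario with $\Pr(A_i=1)=\mathbb E_\mu a_i$. There is a process with a bounded number of rounds, on a finite probability space, in which each asset walks from its root to a leaf and the following hold.*

1. *Each walk has the law of its scenario, and $(A_1,\dots,A_N)$ has law $\mu$.*
2. *The assets receive returns $r_{i,t}\in[-M,M]$ that are martingale differences in a common filtration.*
3. *While an asset stays at a node, its total return since arrival lies in $[-M/2,M/2]$. When it leaves, this total equals the return of the edge taken. At a leaf its returns are zero.*

**Proof:** For a node $v$ of scenario $i$, let $\pi(v)=\Pr(A_i=1\mid v)$. Call an internal node *informative* if its children have different values of $\pi$. At such a node, the edge returns and the increments of $\pi$ both have mean zero under the same two-point law. So there is a number $\kappa(v)$ such that the return on the edge to either child $v'$ is $\kappa(v)(\pi(v')-\pi(v))$.

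The state is a distribution $\mu_t$, with $\mu_0=\mu$, and a node $v_i$ for each asset. Write $p_i=\mathbb E_{\mu_t}a_i$. We maintain the following invariant. If $v_i$ is informative, then $p_i$ lies strictly between the values of $\pi$ at its children. Otherwise $p_i=\pi(v_i)$. There are two kinds of rounds.

(a) Suppose some asset is at an internal node that is not informative. Move one such asset along a random edge, with the probabilities and the return given by its scenario. All other returns are zero, and $\mu_t$ is unchanged.

(b) Otherwise, suppose $\mu_t$ has two distinct support points $a,b$. Consider $\mu_t+\theta(\delta_a-\delta_b)$. Let $[\theta^-,\theta^+]$ be the set of $\theta$ for which this is a distribution and, for each informative $v_i$, the new $p_i$ lies weakly between the values of $\pi$ at its children. The invariant gives $\theta^-<0<\theta^+$. Choose $\theta\in\{\theta^-,\theta^+\}$ at random with mean zero, and update $\mu_t$.

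In this round an asset at an informative node receives the return $\kappa(v_i)\theta(a_i-b_i)$. It moves to a child if $p_i$ has reached that child's value of $\pi$. An asset at a leaf receives zero. It has $p_i\in\{0,1\}$, so $a_i=b_i$ and its $p_i$ does not change.

Both kinds of rounds preserve the invariant. Each round advances an asset or shrinks the support of $\mu_t$, so the number of rounds is bounded. When neither applies, $\mu_t=\delta_a$ for some $a$. Then every $p_i$ is 0 or 1, so no asset is at an informative node. All assets are therefore at leaves, with $A_i=p_i=a_i$. We pad the process with idle rounds to a fixed length.

The process $\mu_t$ is a martingale, so the final $a$ has law $\mu$. When asset $i$ arrives at an informative node $v$, the martingale $p_i$ equals $\pi(v)$. When it leaves, $p_i$ equals the value of $\pi$ at a child. By optional stopping, the two children are reached with their scenario probabilities, conditionally on the entire past at arrival. This proves property 1.

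The total return since arrival at $v$ is $\kappa(v)(p_i-\pi(v))$. It lies between the two edge returns and equals one of them on departure. Properties 2 and 3 follow. □

Splitting an edge into several returns changes the quadratic variation, so these paths may exceed their budgets. We stop each asset just before that can happen:
$$r'_{i,t}=r_{i,t}\mathbf 1\{V_{i,t-1}\le Q_i-M^2\}.$$
The indicator is predictable, so $r'$ is a martingale market. Let $\bar r_{i,t}$ be the return of the edge taken by asset $i$ in round $t$, or zero if it takes none. Thus $\bar r_i$ is the scenario's path with zeros inserted. Appendix C shows that the two paths are close.

**Lemma 11** *For $M\le M_0$ and each leg $Y\in\{Y_i^0,Y_i^1\}$, we have $\mathbb E|Y(r_i')-Y(\bar r_i)|\le\frac12K_0\sqrt M$.*

### 5.2 Exact prices

**Proof of Theorem 8:** The upper bound follows from (4) by adding single-asset hedges.

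For the lower bound, let $R_i(p)$ be the supremum of $\mathbb EY_i^{A}$ over marked $(Q_i,M/2)$ scenarios with $\Pr(A=1)=p$. Two scenarios can be mixed by a new root with zero returns, so $R_i$ is concave. For small $M_0$, (2) bounds the second moments of the legs uniformly over scenarios. By adding zero-return branchings at the leaves, we can change $p$ to $p'$ while altering the mark with probability $|p-p'|$. By Cauchy–Schwarz this changes $\mathbb EY_i^A$ by $O(|p-p'|^{1/2})$. So $R_i$ is finite and continuous.

By Lemma 9, $C_{M/2}(O_i(k_i))=\max_p\{R_i(p)-k_ip\}$. Claim 5 therefore gives a distribution $\mu$ on $\mathcal A$ with
$$D_{M/2}=\sum_iR_i(\mathbb E_\mu a_i)-\mathbb E_\mu c.$$
Choose marked scenarios within $\varepsilon$ of the values $R_i(\mathbb E_\mu a_i)$, and combine them by Lemma 10. The vector $A$ of marks always lies in $\mathcal A$. By (1) and Lemma 11,
$$C_M(F)\ge\mathbb E\Big[\sum_iY_i^{A_i}(r_i')-c(A)\Big]\ge D_{M/2}-N\varepsilon-K_0N\sqrt M.$$
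Let $\varepsilon\to0$. Finally, $D_M$ decreases to $D_0$ as $M\to0$, because the infima over $M$ and $k$ commute. □

**Corollary 12** *If $F$ is polyhedral and each coordinate takes at most two values on $\mathcal A$, then $C_0(F)=B(F,\sigma)$, given by (3).*

**Proof:** This is a selection option whose legs are multiples of $S_{i,T}$. The binomial scenario with $n$ returns $\pm\sigma_i/\sqrt n$ has $\mathbb ES_{i,n}=1$, and $S_{i,n}\to L_i$ in law [10]. By (1) and Fatou's lemma, $C_0(O_i(k_i))$ is at least the expectation of $O_i(k_i)$ at $S_{i,T}=L_i$. Taking expectations in (4) under any joint law of the $L_i$ gives $D_0\ge B(F,\sigma)$. Now use Theorems 6 and 8. □

The corollary covers calls and puts on baskets and spreads, exchange options, calls on the best asset and puts on the worst. Since $C_M\ge C_0$, it combines with Theorem 6 to give explicit two-sided bounds for every $M$.

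**Special case: the best $n$ of $N$ assets.** With equal budgets, concavity and symmetry show that all the marginals in (3) can be taken equal. The robust price is
$$N\,\Phi\big(\Phi^{-1}(n/N)+\sigma\big),$$
which gives the figure in the Introduction.

**Comparison to `generic`:** The $(\alpha,\beta)$ guarantees of [11] can now be characterized for any number of assets. For $\alpha_i>0$, an algorithm that starts with \$1 can guarantee $G_T\ge\max_i\alpha_iS_{i,T}-o(1)$ as $M\to0$ if and only if
$$\sum_i\alpha_i\Phi\big(\Phi^{-1}(p_i)+\sigma_i\big)\le1\quad\text{for every probability vector }p.$$
For the best of ten assets with $\sigma=0.15$, the tuned guarantee of `generic` bounds the price by $e^{2\sigma\sqrt{\ln10}-\sigma^2}\approx1.54$. The robust price is $1.29$.

The next corollary, proved in Appendix C, lets the holder also sell each chosen asset at its peak. Let $(Z_u)$ be a Brownian motion and $L_i^*=\max_{u\le Q_i}e^{Z_u-u/2}$.

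**Corollary 13** *The robust price of $\max_{a\in\mathcal A}\{\sum_ia_i\max_tS_{i,t}-c(a)\}$ is $\inf_k\{h(k)+\sum_i\mathbb E(L_i^*-k_i)^+\}$.*

Taking cumulative returns as legs gives the result for online learning.

**Corollary 14** *For every nonempty $\mathcal A\subseteq\{0,1\}^N$ and every $M$,*
$$\max_{p\in\operatorname{conv}\mathcal A}\sum_i\sigma_iI(p_i)\ \le\ \mathrm{Reg}_M(\mathcal A)\ \le\ \max_{p\in\operatorname{conv}\mathcal A}\sum_i\big[\sigma_iI(p_i)+MH(p_i)\big].$$

**Proof:** The upper bound is Theorem 1. For the lower bound, apply Theorem 8 with $Y_i^0=0$, $Y_i^1=X_{i,T}$ and $c=0$. Fix $p\in\operatorname{conv}\mathcal A$. Binomial scenarios give
$$C_0(O_i(k_i))\ge\mathbb E(\sigma_iZ_i-k_i)^+\ge\sigma_iI(p_i)-k_ip_i,$$
where the last step restricts to the upper tail of probability $p_i$. Since $h(k)\ge k\cdot p$, we get $D_0\ge\sum_i\sigma_iI(p_i)$. □

With equal budgets, for example, the limiting regret is $\sigma n^2I(1/n)$ for perfect matchings of $K_{n,n}$, and $\sigma\binom n2I(2/n)$ for spanning trees of $K_n$.

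## 6 General convex payoffs

Lemma 10 ties each asset to one number, its probability of exercise. With many positions per asset, no single number plays this role. We instead let $\mu_t$ follow Moran's neutral population model [21], and show that this one process serves all the assets at once, with a bounded loss. The proofs are in Appendix D.

**Theorem 15** *Let $F$ be convex and Lipschitz on $[0,\infty)^N$, and let $\sigma_i\le1$ for all $i$. Then*
$$B(F,\sigma/20)\le C_0(F)\le B(F,\sigma).$$

Scaling removes the restriction on $\sigma$ for regret, and gives a characterization for every polytope of actions.

**Corollary 16** *For finite $\mathcal A\subset\mathbb R^N$ and any budgets, let $W=\max_\mu\sum_{i,j}d_{ij}\sigma_iI(p_{ij}(\mu))$. Then $W/20\le\lim_{M\to0}\mathrm{Reg}_M(\mathcal A)\le W$.*

We do not know the best constant in Theorem 15, but it is not 1. Thus "two values" in Corollary 12 cannot be replaced by "three".

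**Claim 17** *If $F(s)=\max\{s_1-1,\ s_2-1,\ 2-s_1-s_2\}$ and $\sigma_1=\sigma_2>0$, then $C_0(F)<B(F,\sigma)$.*

## A Literature review

For one asset with continuous paths, Mykland [22] showed that a bound on cumulative variance makes the Black–Scholes price a valid upper bound. Vovk [26] and Beiglböck et al. [4] treat pathwise hedging of payoffs that are invariant under time changes. The single-asset limits that we use are discrete counterparts of these results, and we prove them to keep the paper self-contained.

Inequality (4) goes back to Lai and Robbins [19] for maxima and to Meilijson and Nádas [20] for combinatorial families. Hobson, Laurence and Wang [16] use such hedges for baskets when call prices are quoted. In those settings only the terminal marginals are prescribed, so every coupling is available in a single step. Variation budgets forbid that step, and Claim 17 shows that the restriction matters. With marginals prescribed at several dates, one obtains multi-asset martingale transport, which is generally solved numerically [13].

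The function $\gamma_\sigma$ is Wang's transform [27]. The additive form of `probit` follows the regularized leader, with a componentwise regularizer as in [18]. Regularizers with the same growth as $I$ appear in [24]. Lemma 18 below is in the spirit of Bobkov's two-point inequality for $I$ [6].

## B Proofs from Section 3

Both theorems rest on one inequality.

**Lemma 18** *Let $p\in(0,1)$, $p'\in[0,1]$, $|\rho|\le m$ and $\rho^2\le q$. Then*
$$(p'-p)\rho+J(p',q-\rho^2)\le J(p,q)+J_p(p,q)(p'-p).$$

**Proof:** For $\rho=0$ this is concavity, so assume $q>0$. For $f\in\{I,H\}$ let $D_f=f(p)+f'(p)(p'-p)-f(p')\ge0$. Since $\sqrt{q-\rho^2}\le\sqrt q-\rho^2/(2\sqrt q)$, the right side of the lemma exceeds $J(p',q-\rho^2)$ by at least
$$\sqrt q\,D_I+\frac{\rho^2I(p')}{2\sqrt q}+mD_H\ \ge\ |\rho|\Big(\sqrt{2I(p')D_I}+D_H\Big).$$
It remains to show that the last bracket is at least $|p-p'|$.

By symmetry and continuity, assume $0<p'<p$. Write $p=p'e^\ell$ and $z=e^\ell-1-\ell\ge\ell^2/2$. Concavity gives $I(p')/I(u)\ge p'/u$ for $u\ge p'$. Hence
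$$I(p')D_I=\int_{p'}^p(u-p')\frac{I(p')}{I(u)}\,du\ \ge\ p'\int_{p'}^p\Big(1-\frac{p'}u\Big)du=p'^2z.$$
Also,
$$D_H=-p'\ell+(1-p')\ln\frac{1-p'}{1-p}\ \ge\ -p'\ell+p-p'=p'z.$$
The bracket is therefore at least $p'(\ell+z)=p-p'$. □

**Proof of Theorem 1:** Let $\mu,\mu'$ attain $\Psi_{t-1},\Psi_t$, with marginals $p_{ij},p'_{ij}$. Every $p_{ij}$ lies in $(0,1)$. Otherwise, moving $\mu$ toward the uniform distribution would increase the objective, because $H$ has infinite slope at the endpoints. Put $q_i=Q_i-V_{i,t-1}$. Lemma 18 with $\rho=r_{i,t}$ gives
$$\Psi_t-\Psi_{t-1}-x_t\cdot r_t\le\sum_{i,j}d_{ij}\big(X_{i,t-1}+J_p(p_{ij},q_i)\big)(p'_{ij}-p_{ij}).$$
The right side is at most zero by first-order optimality of $\mu$. Since $\Psi_T\ge\max_aa\cdot X_T$, the regret is at most $\Psi_0$. □

**Proof of Theorem 2:** The function $J(\cdot,q)$ is at most a constant times $H$, and $\int du/H(u)$ diverges at both endpoints. So $g(\cdot,q)$ is an increasing homeomorphism of $[0,1]$. On $(0,1)$ it is smooth, with $g_p=\exp\int_0^1J_p(u(\tau),q)\,d\tau$. In particular $g_p(0+)=\infty$ and $g_p(1-)=0$.

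Let $u$ be the solution started at $p$ with parameter $q$. Let $\tilde u$ be the solution started at $p'$ with parameter $q-\rho^2$. By Lemma 18,
$$\frac d{d\tau}(\tilde u-u)\le\big(J_p(u,q)-\rho\big)(\tilde u-u).$$
Integrating this linear differential inequality gives
$$e^\rho\big(g(p',q-\rho^2)-g(p,q)\big)\le g_p(p,q)(p'-p).\tag{5}$$
With $\rho=0$, this shows that $g$ is concave in $p$.

Let $U(S,q)=\max_p\{Sg(p,q)-kp\}$, which is at least $(S-k)^+$. If $k\le0$, the algorithm holds one share throughout and the guarantee is immediate. If $k>0$, the maximizer $p$ is interior and $Sg_p(p,q)=k$. Multiplying (5) by $S$ and maximizing over $p'$ gives
$$U(Se^\rho,q-\rho^2)\le U(S,q)+g(p,q)(Se^\rho-S).$$
So the algorithm's capital stays at least $U(S_t,q_t)$.

When $m=0$, the equation says that $\Phi^{-1}(u)$ grows at rate $\sqrt q$. Continuous dependence on parameters gives $g_{Q,M}(p)\to\gamma_{\sqrt Q}(p)$. These functions are monotone in $p$ and $Q$, and the limit is continuous. The convergence is therefore uniform on compact rectangles. □

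## C Proofs from Section 5

**Proof of Lemma 9:** One direction is (1). For the other, fix $T$ and note that $Y$ is bounded on paths of length $T$. Put $U_T=Y$. Given a history of length $t$, the next return may be any point of $[-b,b]$, where $b=\min\{M,\sqrt{Q-V_t}\}$. Let $U_t$ be the value at 0 of the least concave majorant of $r\mapsto U_{t+1}$ on this interval.

If $b>0$, a supergradient $x$ of the majorant at 0 satisfies $U_{t+1}\le U_t+xr$ for every allowed $r$. If $b=0$, take $x=0$. So capital $U_0$ suffices to hedge $Y$.

On the other hand, $U_t$ is the supremum of $\mathbb EU_{t+1}$ over mean-zero laws on $[-b,b]$ with at most two atoms. Choose such a law within $\varepsilon/T$ of the supremum at every node, representing a single atom by two zero-return edges. This gives a scenario with $\mathbb EY\ge U_0-\varepsilon$. □

**Proof of Lemma 11:** Drop the index $i$, and let $e_t=X_t-\bar X_t$. By Lemma 10, $|e_t|\le M/2$ and $e_T=0$. In each round $e_{t-1}+r_t=e_t+\bar r_t$, and at least one of $e_t,\bar r_t$ is zero. Squaring and summing gives
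$$V_t-\bar V_t=e_t^2-2\sum_{s\le t}e_{s-1}r_s.$$
The sum is a martingale, so $\mathbb EV_T=\mathbb E\bar V_T\le Q$. By Doob's inequality, $\|V-\bar V\|$ has $L^2$ norm at most $M^2/4+2M\sigma$.

If the asset is ever stopped, then $V'_T>Q-M^2\ge\bar V_T-M^2$. So in all cases
$$\|V-V'\|=V_T-V_T'\le\|V-\bar V\|+M^2.$$
Doob's inequality again gives $\mathbb E\|X-X'\|^2\le4\mathbb E(V_T-V_T')=O(M)$. Therefore $\|X'-\bar X\|+\|V'-\bar V\|+M$ has $L^2$ norm $O(\sqrt M)$.

Both $r'$ and $\bar r$ are $(Q,M)$ paths. Inequality (2) applies to $r'$ and to the scenario. So for small $M_0$, the factor $e^{K(\|X'\|+\|\bar X\|)}$ has bounded $L^2$ norm. Definition 7 and Cauchy–Schwarz finish the proof. □

**Proof of Corollary 13:** By Theorem 8, it suffices to show $C_0((\max_tS_t-k)^+)=\mathbb E(L^*-k)^+$ for one asset. Binomial scenarios, Donsker's theorem and Fatou's lemma give "$\ge$".

For "$\le$", embed a $(Q,M)$ scenario in $Z$ by successive exit times, so that $X_t=Z_{\tau_t}$. Use independent coins at zero-return nodes. By the standard Skorokhod estimates, given the past, $\tau_t-\tau_{t-1}$ has mean $\mathbb Er_t^2$ and second moment at most $4\mathbb Er_t^4$. So $\tau_t-V_t$ is a martingale with second moment at most $5M^2Q$.

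Thus $\max_t|\tau_t-V_t|\to0$ in probability as $M\to0$, uniformly over scenarios. Since $\ln S_t\le Z_{\tau_t}-V_t/2+MQ$ and $V_t\le Q$, we get $\max_tS_t\le L^*+o(1)$ in probability. Inequality (2) gives uniform integrability, and Lemma 9 completes the proof. □

## D Proofs from Section 6

Fix a function $\xi:\mathcal A\to\mathbb R$, which will be a coordinate $a_i$. For a distribution $\mu$ and $0<s\le1/10$, define
$$\Gamma(\mu,s)=\max\big\{\mathbb E_\mu[\xi e^{sy}]:\ y:\mathcal A\to\mathbb R,\ \ \mathbb E_\mu e^{sy}=1,\ \ \mathbb E_\mu e^{y^2/2}\le2\big\}.$$
This will be the adversary's potential for one asset. We use the abbreviations
$$w=e^{y^2/2},\qquad u=yw,\qquad v=(e^{sy}-1)/s,\qquad \omega=w(1+y^2-sy).$$
The following estimate is the source of the universal constant.

**Lemma 19** *Suppose $y$ takes finitely many values, $\mathbb Ev=0$ and $\mathbb Ew=2$. Then the quadratic form $\mathcal Q(\alpha,\beta)=\mathbb E[(\alpha e^{sy}+\beta u)^2/\omega]$ is positive definite. The form $\mathcal Q^{-1}$ given by its inverse matrix satisfies*
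$$\mathbb E[y^2w]\cdot\mathbb E\,\mathcal Q^{-1}(v,w-2)\le234\operatorname{Var}(u-sw).$$

**Proof:** We have $0.95\le\omega/(w(1+y^2))\le1.05$. Jensen's inequality gives $\mathbb Ey^2\le2\ln2$, so $|\mathbb Ey|\le1.18$. Let $\chi=\int_0^1e^{\tau sy}d\tau$. Then $v=y\chi$ and $e^{sy/2}\le\chi\le e^{s|y|}$. With $z=1+y^2$,
$$(1+y^2)\chi^2/w\le ze^{0.5-0.4z}\le1.52.\tag{6}$$
The test function $f=\chi/w$ is positive and satisfies $\mathbb E[uf]=\mathbb Ev=0$.

*The form.* Jensen's inequality gives $\mathbb E[e^{sy}f]\ge\frac12e^{-0.177}\ge0.41$. By (6), $\mathbb E[f^2\omega]\le1.6$. Cauchy–Schwarz, applied to $\mathbb E[(\alpha e^{sy}+\beta u)f]$, yields $|\alpha|\le3.1\sqrt{\mathcal Q}$.

Next, $\mathbb E[e^{2sy}/\omega]\le e^{2s^2}/0.95\le1.04^2$. Also $y^2/(1+y^2)\ge\frac23\min\{y^2/2,1\}\ge\frac23(1-1/w)$, so $\mathbb E[u^2/\omega]\ge\frac23/1.05\ge0.79^2$. The triangle inequality gives $0.79|\beta|\le\sqrt{\mathcal Q}+1.04|\alpha|$, so $|\beta|\le5.4\sqrt{\mathcal Q}$.

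Thus $\alpha^2+\beta^2\le39\mathcal Q$. By (6), $\mathbb Ev^2\le4$. Therefore
$$\mathbb E\,\mathcal Q^{-1}(v,w-2)\le39\,(\mathbb Ev^2+\mathbb Ew^2-4)\le39\,\mathbb Ew^2.\tag{7}$$

*The product.* Both $y^2$ and $w$ increase with $|y|$. Chebyshev's association inequality, under the probability density $w/2$, gives
$$\mathbb E[y^2w]\,\mathbb Ew^2\le2\,\mathbb Eu^2.\tag{8}$$
Since $y^2w\ge2(w-1)$, it follows that $\mathbb Ew^2\le\mathbb Eu^2$.

*The variance.* We have $f\le e^{s^2/2}\le1.006$ and $\mathbb Ef\ge\frac12e^{-0.059}\ge0.47$. From $\mathbb Eu\,\mathbb Ef=-\operatorname{Cov}(u,f)$ we get
$$\mathbb Eu^2\le\operatorname{Var}(u)\,\frac{\mathbb Ef^2}{(\mathbb Ef)^2}\le2.15\operatorname{Var}(u).$$
So the standard deviation of $u-sw$ is at least $(0.68-0.1)\sqrt{\mathbb Eu^2}$. Hence $\mathbb Eu^2\le3\operatorname{Var}(u-sw)$. Combine this with (7) and (8). □

**Lemma 20** *The function $\Gamma$ has the following properties.*

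1. *$\Gamma(\mu,s)\le\mathbb E_\mu\xi+2s\sqrt{\operatorname{Var}_\mu\xi}$.*
2. *$\Gamma(\mu,s)\ge\mathbb E[\xi(a)L]$ for any coupling of $a\sim\mu$ with a mean-one lognormal $L$ of volatility $0.8s$.*
3. *Where $\operatorname{Var}_\mu\xi>0$, $\Gamma$ is smooth, also on the boundary of the simplex, and $\Gamma_s>0$. Draw $a,b$ independently from $\mu$, and let $\Gamma',\Gamma''$ be the first two derivatives in the direction $\delta_a-\delta_b$. Then*
$$-\mathbb E\Gamma''\le256\,s\,\mathbb E[\Gamma'^2]/\Gamma_s.$$

**Proof:** Inequality (6) gives $\mathbb Ev^2\le4$ for every feasible $y$. Property 1 follows because $\mathbb E[\xi e^{sy}]=\mathbb E\xi+s\operatorname{Cov}(\xi,v)$.

As a function of $L=e^{sy}$, $w$ has second derivative $\omega/(sL)^2>0$. So the program defining $\Gamma$ is convex in $L$. The lognormal variable in property 2 has $y=0.8Z-0.32s$ with $Z$ standard normal. Thus $\mathbb Ew=\frac53e^{(0.32s)^2/0.72}<2$. By Jensen's inequality $\mathbb E[L\mid a]$ is feasible, which proves property 2.

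For property 3, define for $\lambda>0$ and real $x,\nu$
$$\ell(x;\nu,\lambda,s)=\nu+\max_y\{(x-\nu)e^{sy}-s\lambda(w-2)\}.$$
The maximizer solves $x-\nu=\lambda ue^{-sy}$. The right side maps $\mathbb R$ onto $\mathbb R$ and has derivative $\lambda\omega e^{-sy}>0$. So the maximizer is unique, and $\ell$ is smooth.

The point $L\equiv1$ satisfies the inequality constraint strictly, so Lagrange multipliers exist. The multiplier of that constraint is positive, because $\xi$ is not constant on the support of $\mu$. Hence $\Gamma=\min_{\nu,\lambda}\mathbb E_\mu\ell(\xi;\nu,\lambda,s)$, with the minimum attained where $\mathbb Ev=0$ and $\mathbb Ew=2$.

Differentiating in $(\nu,\lambda)$ gives
$$\nabla\ell=-s\,(v,\ w-2),\qquad dy=-\frac{e^{sy}d\nu+u\,d\lambda}{\lambda\omega}.$$
So the Hessian of $\mathbb E_\mu\ell$ in $(\nu,\lambda)$ is $(s/\lambda)\mathcal Q$, which is positive definite. Since $\mathbb E_\mu\ell$ is linear in $\mu$, the implicit function theorem gives smoothness, including at the boundary of the simplex. The envelope formulas give $\Gamma_s=\lambda\mathbb E[y^2w]>0$ and
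$$\Gamma'=\lambda\big[(u-sw)(a)-(u-sw)(b)\big],\qquad \Gamma''=-s\lambda\,\mathcal Q^{-1}\big(v(a)-v(b),\,w(a)-w(b)\big).$$
Thus $\mathbb E\Gamma'^2=2\lambda^2\operatorname{Var}(u-sw)$ and $-\mathbb E\Gamma''=2s\lambda\,\mathbb E\mathcal Q^{-1}(v,w-2)$. Now apply Lemma 19. □

**Proof of Theorem 15:** First let $F$ be polyhedral. The upper bound is Theorem 6. For the lower bound, fix $M\le1/6$, $\delta>0$ and a distribution $\mu_0$ with rational entries. Let $n$ be a large multiple of their denominators, and let $T=\lceil n^{5/2}\rceil$. In each round draw $a,b$ independently from $\mu_t$ and set
$$\mu_{t+1}=\mu_t+(\delta_a-\delta_b)/n.$$
This is a martingale of distributions with entries in $\frac1n\mathbb Z$. It drives all the assets.

An asset with zero budget stays constant. For any other asset $i$, take $\xi(a)=a_i$ and drop the index. Put $s_t=\sqrt{Q-V_t}/16$. Let $\tau$ be the first time that $s_t\sqrt{\operatorname{Var}_{\mu_t}\xi}<\delta$, or $T$ if that comes first. For $t<\tau$ the asset receives the return
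$$r_{t+1}=\frac{256\,s_t\,\Gamma'}{n\,\Gamma_s},$$
with derivatives evaluated at $(\mu_t,s_t)$. Later returns are zero.

The returns have conditional mean zero, by the symmetry between $a$ and $b$. Before $\tau$, the state lies in a compact set near which $\Gamma$ is smooth, and on which $s$ and $\Gamma_s$ are bounded below. So $r_{t+1}=O(1/n)$, with constants that may depend on $\delta$ and $\mathcal A$. For large $n$ we have $|r_{t+1}|\le M$ and $r_{t+1}^2<Q-V_t$. We have therefore defined a martingale market.

Since $s_{t+1}=s_t-r_{t+1}^2/(512s_t)+O(n^{-4})$, Taylor's theorem gives, for $t<\tau$,
$$\mathbb E_t\big[(1+r_{t+1})\Gamma(\mu_{t+1},s_{t+1})\big]-\Gamma(\mu_t,s_t)=\frac1{2n^2}\Big(\frac{256\,s_t\,\mathbb E_t\Gamma'^2}{\Gamma_s}+\mathbb E_t\Gamma''\Big)+O(n^{-3}).$$
The bracket is nonnegative by Lemma 20. Multiply by $S_t$, sum over $t<\tau$, and use $\mathbb ES_t=1$:
$$\mathbb E[S_\tau\Gamma(\mu_\tau,s_\tau)]\ge\Gamma(\mu_0,\sigma/16)-O(n^{-1/2}).$$

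The increments of $\mathbb E_{\mu_t}\xi$ have conditional variance $2n^{-2}\operatorname{Var}_{\mu_t}\xi$. It follows that $\mathbb E\operatorname{Var}_{\mu_T}\xi=(1-2/n^2)^T\operatorname{Var}_{\mu_0}\xi\to0$. Also $\mathbb ES_T^2$ is bounded, by (2) and $S_T\le e^{X_T}$. Property 1 of Lemma 20 now gives
$$\mathbb E\big[S_T\,\mathbb E_{\mu_T}\xi\big]=\mathbb E\big[S_\tau\,\mathbb E_{\mu_\tau}\xi\big]\ge\Gamma(\mu_0,\sigma/16)-2\delta-o(1).$$
By property 2, $\Gamma(\mu_0,\sigma_i/16)\ge b_{i0}+\sum_jd_{ij}\gamma_{\sigma_i/20}(p_{ij}(\mu_0))$.

Finally, $F(S_T)\ge\sum_iS_{i,T}\,\mathbb E_{\mu_T}a_i-\mathbb E_{\mu_T}c$. Take expectations, let $n\to\infty$ and then $\delta\to0$, and optimize over $\mu_0$. By (3), for every $M$ there are martingale markets in which $\mathbb EF$ is at least $B(F,\sigma/20)$ minus an arbitrarily small error. The lower bound follows from (1).

Now let $F$ be convex and $K$-Lipschitz in $\ell_1$. Given $\varepsilon$ and $R$, a maximum $\tilde F$ of finitely many supporting affine functions is $K$-Lipschitz and within $\varepsilon$ of $F$ on $[0,R]^N$. Then
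$$0\le F(s)-\tilde F(s)\le\varepsilon+2K\sum_i(s_i-R)^+.$$
The robust and static prices of the right side tend to zero as $\varepsilon\to0$ and $R\to\infty$. So both inequalities pass to $F$. □

**Proof of Corollary 16:** The upper bound is Theorem 1. For the lower bound, use the markets just constructed for $F(s)=\max_aa\cdot(s-\mathbf 1)$, with volatilities $\varepsilon\sigma$ and return bound $\varepsilon M$. Since $\gamma_\eta(p)=p+\eta I(p)+o(\eta)$, we can arrange $\mathbb EF(S_T)\ge\varepsilon W/20-o(\varepsilon)$.

For each asset, Doob's inequality gives $\mathbb E(S_T-1)^2\le4\varepsilon^2Q\,\mathbb ES_T^2$. Hence $\mathbb E(S_T-1)^2=O(\varepsilon^2)$. It follows that $S_T-1-X_T=\sum_t(S_{t-1}-1)r_t$ has $L^2$ norm $O(\varepsilon^2)$. So $\mathbb E\max_aa\cdot X_T\ge\varepsilon W/20-o(\varepsilon)$. Divide all returns by $\varepsilon$, apply (1), and let $\varepsilon\to0$. □

**Proof of Claim 17:** Write $\sigma$ for the common volatility. For $l=(l_1,l_2)$ and $k=3-l_1-l_2$,
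$$F(s)\le k-1+\sum_{i=1}^2\big[(s_i-k)^++(l_i-s_i)^+\big].\tag{9}$$
Let $U(x,q,l)$ be the Black–Scholes price of the right side, at spot prices $x$ and remaining variances $q$.

For $p\in(0,1/2)$, choose $k$ and $l_1=l_2$ so that $\Pr(L_i>k)=p$ and $\Pr(L_i<l_i)=1-2p$. As $p$ increases, $k+l_1+l_2$ falls continuously from $\infty$ to $e^{-\sigma^2/2}$. Fix the $p$ for which it equals 3. Couple $L_1,L_2$ so that the events $\{L_1>k\}$, $\{L_2>k\}$ and $\{L_1<l_1\}=\{L_2<l_2\}$ partition the space. Then (9) holds with equality. So at the initial state this $l$ minimizes $U$, with value $B(F,\sigma)$.

The matrix $U_{ll}$ is positive definite, so $U^*=\min_lU$ is smooth near the initial state. There $U_{xx}$ is diagonal, and
$$U^*_{q_i}=\tfrac12x_i^2U_{x_ix_i},\qquad U^*_{xx}=U_{xx}-U_{xl}U_{ll}^{-1}U_{lx}.$$
At the initial state,
$$U_{lx}=\frac1\sigma\begin{pmatrix}I(p)-I(2p)&I(p)\\ I(p)&I(p)-I(2p)\end{pmatrix}.$$
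This matrix is invertible, since $0<I(2p)<2I(p)$. Consider a step $\Delta x_i=x_ir_i$, $\Delta q_i=-r_i^2$. By Taylor's theorem there are $\eta>0$ and a small closed ball around the initial state in which, for small $M$,
$$\Delta U^*\le U_x^*\cdot\Delta x-\eta|r|^2.$$

Let $\psi$ be a smooth function supported in the ball and equal to 1 at its center. Fix $\varepsilon>0$ so small that, throughout the ball, $\tilde U=U^*-\varepsilon\psi$ satisfies $\Delta\tilde U\le\tilde U_x\cdot\Delta x$ and $\tilde U\ge F$. The second condition can be met because Black–Scholes prices strictly exceed intrinsic values.

Start with $B(F,\sigma)-\varepsilon$, and hold $\tilde U_{x_i}$ shares of asset $i$ while the state is in the ball. If the path ends there, the capital covers $F$. If the state leaves the ball, the capital is at least $U^*$. At that moment, start hedging (9) with the minimizing $l$. By Theorem 2 and put–call parity this costs $U^*+o(1)$, uniformly as $M\to0$. Hence $C_0(F)\le B(F,\sigma)-\varepsilon$. □
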